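\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\load}{load}

\begin{document}

\begin{center}
{\LARGE\bf Graph Exponentiation with Linear Global Memory\\[2mm] in Minor-Free Graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that graph exponentiation needs only linear global memory in trees, planar graphs and all other graphs that exclude a fixed minor. Consider the low-space Massively Parallel Computation (\mpc) model with local memory $O(n^\delta)$, and let $B\le n^\varepsilon$ for a small constant $\varepsilon=\varepsilon(\delta)>0$. We give a deterministic algorithm that, in $O(\log T+\log\log B)$ rounds and with $O(n)$ global memory, places each ball of radius at most $T$ and volume at most $B$ on a single machine. Hence, in minor-free graphs of constant degree, every deterministic \local algorithm with $T=o(\log n)$ rounds and $O(1)$ words of input and output per node can be run in $O(\log T)$ rounds with linear global memory. If nodes keep $O(1)$ words of state, this extends to $T=O(\log n)$. For arbitrary graphs in which all $T$-hop balls have volume at most $n^\varepsilon$, we obtain $O(\log T)$ rounds with a memory overhead polynomial in $T$, $\log n$ and the density of depth-$2T$ minors.
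\end{abstract}

\section{Introduction}

An algorithm that runs for $T$ rounds in the \local model \cite{Lin92} computes the output of each node from its $T$-hop neighborhood. Machines with all-to-all communication can collect these neighborhoods in $O(\log T)$ rounds, by repeatedly doubling their radius. This technique is called graph exponentiation \cite{LW10}, and it underlies many sublogarithmic algorithms in the Massively Parallel Computation (\mpc) model \cite{KSV10}.

Its price is memory, since every node keeps its own copy of its neighborhood. Already in a binary tree, radius $\Theta(\log n)$ costs $n^{1+\Omega(1)}$ words. Latypov and Uitto \cite{LU21} point out this obstacle in their work on coloring trees. With polynomial slack in the global memory, many $O(\log n)$ time algorithms would speed up exponentially. Without it, they need a dedicated implementation of rake-and-compress, which frees memory by removing nodes. Later results with linear memory also rely on the structure of the problem being solved.

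We show that exponentiation itself can be done with linear global memory, in trees and in every graph that excludes a fixed minor. All nodes can see neighborhoods of polynomial size at the same time, because nodes with overlapping neighborhoods can be grouped quickly and share one copy.

\subsection{The \mpc Model}

The input is a graph with $n$ nodes, $m$ edges and maximum degree $\Delta$, whose nodes have unique IDs of $O(\log n)$ bits. It is spread over machines that have $O(n^\delta)$ words of \emph{local memory} each, where $\delta\in(0,1)$ is a constant and a word has $O(\log n)$ bits. In a round, each machine computes on its data and then sends and receives $O(n^\delta)$ words. The \emph{global memory} is the total over all machines.

Sorting and prefix sums take $O(1)$ deterministic rounds with memory linear in the data \cite{Goo99,GSZ11}. So does grouping records by a key, or copying a value to all records that request it. We describe algorithms using \emph{virtual machines} of varying sizes, each $O(n^\delta)$, which are packed onto the physical ones by prefix sums. A virtual machine computes the length of its output before writing it, so that we can repack first. It therefore suffices to bound the largest virtual machine and the total size of all of them.

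\subsection{Related Works}

Ghaffari, Grunau and Jin \cite{GGJ20} gave a randomized $O(\log\log n)$ time algorithm for 4-coloring trees with linear global memory. Latypov and Uitto \cite{LU21} obtained a deterministic 3-coloring in $O(\log^2\log n)$ time, and in $O(\log\log n)$ time for constant degree. Grunau et al.\ \cite{GLMPU23} reached $O(\log\log n)$ for all forests. Their \emph{balanced exponentiation}, which builds on \cite{BLMOU23}, lets each node of a small subtree learn its neighborhood in all directions but one.

The closest general result is by Balliu et al.\ \cite{BBF22}. They show that locally checkable labeling problems on constant-degree forests can be solved with linear global memory exponentially faster than in \local. They use the classification of these problems, and also cover polynomial \local complexities. Our result requires neighborhoods to fit on a machine, but needs neither local checkability nor acyclicity. Chang and Zheng \cite{CZ24} solve several problems on planar graphs in $O(1)$ rounds when a straight-line drawing is given. We assume no drawing or embedding. Other work reduces the cost of exponentiation by sparsifying a particular algorithm \cite{GU19}, or allows superlinear memory for it, as in the recent ruling set algorithm of \cite{BLMU26}.

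What we construct is a sparse neighborhood cover in the sense of Awerbuch and Peleg \cite{AP90}. Minor-free graphs are known to have covers of linear size \cite{KPR93,AGMW10}. These constructions rely on global shortest-path computations. Our contribution is to find a cover in about $\log T$ rounds without ever exceeding linear memory.

\subsection{Preliminaries and Notations}

Graphs are simple and undirected, and logarithms are binary. We write $d(u,v)$ for distance, $N^t(v)=\{u:d(u,v)\le t\}$ for the \emph{ball} of radius $t$ around $v$, and $N^t(U)=\bigcup_{v\in U}N^t(v)$. For node weights $\mu$, let $\mu(U)=\sum_{v\in U}\mu(v)$. The \emph{volume} of a node is $\vol(v)=1+\deg(v)$, so that a set $U$ and its adjacency lists take $O(\vol(U))$ words. When we delete nodes, we only mark them in the adjacency lists, and the other nodes keep their volumes.

A node set has \emph{radius at most $R$} if the subgraph it induces has a rooted spanning tree of depth at most $R$. A \emph{depth-$R$ minor} of $G$ is a subgraph of a simple graph obtained by contracting disjoint sets of this kind. Let $\nabla_R(G)$ be the largest ratio of edges to nodes in a depth-$R$ minor, or $1$ if that is larger. We call graphs \emph{minor-free} if they exclude some fixed graph as a minor. Hidden constants may depend on that graph and on $\delta$. We use the following known facts.

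\begin{itemize}
\item[(F1)] A minor-free graph has $O(n)$ edges \cite{Mad67}. Hence $\nabla_R=O(1)$, uniformly in $R$.
\item[(F2)] For every $K$, one can delete $O(n/\sqrt K)$ nodes from a minor-free graph so that each remaining component has at most $K$ nodes. This is the separator theorem of \cite{AST90}, applied recursively as in \cite{LT80}.
\item[(F3)] From $a+O(j)$ random bits, an expander walk generates $j$ strings, each uniform in $\{0,1\}^a$. Any fixed set of density at least $1/5$ is missed by all of them with probability $2^{-\Omega(j)}$ \cite{AKS87}.
\end{itemize}

Random choices are removed by the method of conditional expectations, as in \cite{CPS17,CDP20}.

\begin{lemma}[Fixing a seed]\label{lem:seed}
Let $\Phi$ be a function of a uniform seed of $O(\log n)$ bits. Suppose that $\Phi$ is a sum of polynomially bounded integer terms, each of which some virtual machine can evaluate from the seed. Then a seed with $\Phi\le\mathbb E[\Phi]$ can be found deterministically in $O(1)$ rounds, with a constant factor increase in memory.
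\end{lemma}

\begin{proof}
Fix $\lfloor(\delta/2)\log n\rfloor$ bits at a time. For each value of these bits, every physical machine sums its terms over all completions of the seed. Add the resulting vectors along a tree of fan-in $n^{\delta/2}$, and broadcast the value with the smallest total.
\end{proof}

\subsection{Covers}

\begin{definition}[Cover]
An \emph{$r$-cover} is a family of node sets, called \emph{clusters}, in which each node $v$ is assigned a \emph{home} cluster containing $N^r(v)$. Its \emph{size} is the sum of the volumes of the clusters, and $\load(v)$ is the number of clusters containing $v$. A map $c:V\to V$ with $d(v,c(v))\le r$ for all $v$ defines a \emph{centered} $r$-cover, whose clusters are $X_z=N^r(c^{-1}(z))$ and in which the home of $v$ is $X_{c(v)}$.
\end{definition}

A cover is \emph{stored} when each cluster is on its own virtual machine, with the adjacency lists of its nodes. The home machine of $v$ can then list $N^r(v)$ with the distances from $v$. We can also \emph{share} data attached to the nodes, that is, send the data of each node $v$ to all clusters containing $v$. This takes $O(1)$ rounds and makes $\load(v)$ copies of the data of $v$.

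\section{Our Contributions and Roadmap}

Our main result is stated below. Here $\varepsilon>0$ is a small constant that depends on $\delta$.

\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Exponentiation.} Let $T\ge2$ and $4\le B\le n^\varepsilon$. In a minor-free graph, every node can be assigned a machine that stores all balls around it of radius at most $T$ and volume at most $B$. This takes $O(\log T+\log\log B)$ deterministic rounds in the low-space \mpc model with linear global memory. (Theorem \ref{thm:main})
\end{minipage}}

To our knowledge, this was not known even for trees of maximum degree 3. It yields black-box simulations of \local algorithms (Theorems \ref{thm:local} and \ref{thm:state}), of which the constant-degree coloring result of \cite{LU21} is one instance.

Some restriction on the graph is necessary. In a constant-degree expander, $|N^T(U)|\ge2^{\Omega(T)}|U|$ whenever $|N^T(U)|\le n/2$. Thus every $T$-cover whose clusters fit on a machine has size $n\cdot2^{\Omega(T)}$.

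We begin in Section \ref{sec:near} with a simpler algorithm, whose memory overhead is polynomial in $T$, $\nabla_{2T}$ and $\log n$. The idea is to group the nodes whose balls have volume about $\beta$ around roughly $n/\beta$ centers. Their balls then overlap heavily within groups and little between groups, as otherwise the graph would have a dense shallow minor. We show that an $r$-cover contains enough information to choose such centers for radius $2r$.

In Section \ref{sec:linear} we remove the overhead for minor-free graphs. We contract the graph to make room for the first algorithm, and run it to a radius somewhat larger than $T$. The extra radius lets us pick a $T$-cover of constant average load. Both contraction and the larger radius can make balls huge, so we delete small separators along the way and repair the affected balls at the end.

\section{Near-Linear Algorithm}\label{sec:near}

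This section applies to arbitrary graphs. We bound the overlap between groups (Section \ref{sec:overlap}), show how to choose centers (Section \ref{sec:centers}), and then double the radius of a cover (Section \ref{sec:doubling}).

\begin{theorem}\label{thm:near}
There is a constant $\varepsilon=\varepsilon(\delta)>0$ with the following property. If $T\ge2$ and all balls of radius $T$ in $G$ have volume at most $n^\varepsilon$, then a stored $T$-cover of $G$ can be computed deterministically in $O(\log T)$ rounds with global memory
\[
O\big((n+m)\cdot T^2\,\nabla_{2T}(G)^2\log^5n\big).
\]
\end{theorem}

The proof is at the end of Section \ref{sec:doubling}. Dvo\v r\'ak and Norin \cite{DN16} showed that $\nabla_R=R^{O(1)}$ in every subgraph-closed class with balanced separators of size $O(n^{1-\gamma})$, for a constant $\gamma>0$. In such a class, the bound is $n\log^{O(1)}n$ for polylogarithmic $T$.

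\subsection{Overlap}\label{sec:overlap}

Both lemmas of this section use the sampling technique of Clarkson and Shor \cite{CS89}. The first is a variant of known bounds for shallow minors with overlapping branch sets \cite{NO12,HQ17}.

\begin{lemma}\label{lem:cross}
Let $R\ge1$, and let each of $\mathcal A$ and $\mathcal A'$ be a family of pairwise disjoint node sets of radius at most $R$. Then at most $9R\nabla_R\cdot(|\mathcal A|+|\mathcal A'|)$ pairs $(A,A')\in\mathcal A\times\mathcal A'$ intersect.
\end{lemma}

\begin{proof}
Fix a rooted spanning tree of depth at most $R$ in each set. Discard the at most $|\mathcal A|$ pairs in which $A'$ contains the root of $A$. For each other intersecting pair, let $u$ be a node of $A\cap A'$ of least depth in the tree of $A$. The \emph{first path} of the pair runs in this tree from the root to the parent of $u$, and it avoids $A'$. The \emph{second path} runs in the tree of $A'$ from the root to $u$. Together they meet at most $2R$ sets other than $A$ and $A'$.

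Keep each set independently with probability $p=1/(4R)$. A pair \emph{survives} if both of its sets are kept and none of these other sets is. This has probability at least $p^2/2$.

Suppose that the first path of a surviving pair $(A_1,A_1')$ meets the second path of a surviving pair $(A_2,A_2')$. The former path then meets the kept set $A_2'$, so $A_2'=A_1'$. This is impossible, since it avoids $A_1'$. Now take, for each $A$, the union of the first paths of its surviving pairs, and for each $A'$ the union of the second paths. These sets are pairwise disjoint and have radius at most $R$. Contracting them gives a depth-$R$ minor with a distinct edge for each surviving pair.

If $e$ pairs were not discarded, taking expectations gives $ep^2/2\le\nabla_R\cdot p(|\mathcal A|+|\mathcal A'|)$. Hence $e\le8R\nabla_R\cdot(|\mathcal A|+|\mathcal A'|)$.
\end{proof}

Whenever a node picks its nearest node in a set $S$, ties go to the smallest ID. The \emph{$R$-cell} of $z\in S$ consists of the nodes of $N^R(z)$ whose nearest node in $S$ is $z$. A shortest path from such a node to $z$ stays in the cell. So the $R$-cells are disjoint and have radius at most $R$.

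\begin{lemma}[Overlap]\label{lem:overlap}
Let $1\le t\le R$ and $\beta>0$, and let $\mu\ge0$ be node weights. Let $S$ and $U\subseteq N^R(S)$ be node sets such that $\mu(N^t(u))\le\beta$ for all $u\in U$. For $z\in S$, let $U_z$ be the part of $U$ in the $R$-cell of $z$. Then
\[
\sum_{z\in S}\mu(N^t(U_z))\le36R\nabla_R\cdot\big(\mu(V)+\beta|S|\big).
\]
\end{lemma}

\begin{proof}
Form a set $S'$ by including each $x\in N^t(U)$ independently with probability $\mu(x)/(2\beta)$. Consider a pair $(x,z)$ with $x\in N^t(U_z)$, and fix $u\in U_z$ with $x\in N^t(u)$. The probabilities in $N^t(u)$ add up to at most $1/2$. Hence, with probability at least $\mu(x)/(4\beta)$, we have $S'\cap N^t(u)=\{x\}$. In that case $u$ lies both in the $R$-cell of $x$ with respect to $S'$ and in the $R$-cell of $z$ with respect to $S$. Applying Lemma \ref{lem:cross} to the two families of cells and taking expectations, we get
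\[
\frac1{4\beta}\sum_{z\in S}\mu(N^t(U_z))\le9R\nabla_R\cdot\Big(\frac{\mu(V)}{2\beta}+|S|\Big).\qedhere
\]
\end{proof}

Note that the randomness appears only in the proof. The set $S$ is arbitrary, which is what allows a deterministic algorithm.

\subsection{Choosing Centers}\label{sec:centers}

For the rest of Section \ref{sec:near}, let $\rho$ be the final radius, and let $K\ge4$ be an upper bound on the volume of a single node. We assume that $K$ is at most a small enough power of $n$, so that the $K^{O(1)}$ words held by any virtual machine below fit in local memory. In particular, all given clusters have volume $K^{O(1)}$. Set
\[
L=\lceil5\log K\rceil\qquad\text{and}\qquad\lambda=C\rho\nabla L^2,
\]
where $\nabla$ is an upper bound on $\nabla_\rho$ and $C$ is a large absolute constant.

In the next lemma, each node $u$ proposes a weighted set $H(u)$ of nearby candidates, whose total weight serves as an upper bound on the weight of its ball. The ball itself need not be known.

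\begin{lemma}\label{lem:centers}
Suppose that an $r$-cover of size $\sigma$ is stored, and let $R\in\{r,2r\}$ with $R\le\rho$. Let $w\ge1$ be integer node weights. Suppose that the home machine of each node $u$ can list, with weights, a set $H(u)$ such that $u\in H(u)\subseteq N^R(u)$ and $w(H(u))\le2^L$.

Then in $O(1)$ deterministic rounds and with $O(L\sigma)$ global memory we can compute a map $c$ with $d(u,c(u))\le R$ for all $u$ and the following property. For all $1\le t\le R$ and all weights $\mu\ge0$ such that $\mu(N^t(u))\le w(H(u))$ for every $u$,
\begin{equation}\label{eq:centers}
\sum_z\mu\big(N^t(c^{-1}(z))\big)\le\frac\lambda3\big(\mu(V)+w(V)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(u)=\lceil\log w(H(u))\rceil$ be the \emph{level} of $u$. We first find node sets $S_0,\dots,S_L$ such that
\begin{equation}\label{eq:hit}
S_{\ell(u)}\cap H(u)\ne\emptyset\ \text{ for all }u,\qquad\sum_{i=0}^L2^i|S_i|=O(L^2w(V)).
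\end{equation}
A \emph{trial} adds node $y$ to $S_i$ with probability $\min\{1,w(y)/2^{i+1}\}$, pairwise independently over the nodes. One hash function with a seed of $O(\log n)$ bits serves all levels. At level $\ell(u)$, the probabilities in $H(u)$ add up to some $q\in(1/4,1/2]$. So a trial hits $H(u)$ at this level with probability at least $q-q^2/2>1/5$.

Run $O(L)$ trials with seeds generated by (F3), so that a given node $u$ is missed by all of them with probability at most $2^{-L}$. A missed node $u$ adds itself to $S_{\ell(u)}$. Charge $2^i$ for every addition to $S_i$. The expected charge is at most $w(V)/2$ per trial and level, plus $|V|\le w(V)$ for the missed nodes. The whole experiment uses $O(\log n)$ random bits, and each charge can be evaluated by a home machine. Thus Lemma \ref{lem:seed} gives \eqref{eq:hit}.

Let $c(u)$ be the node of $S_{\ell(u)}$ nearest to $u$, which is within distance $R$. To compute it, share the memberships in the sets $S_i$. Each node $y$ then learns, for every $i$, its nearest node in $S_i\cap N^r(y)$, if any, and the distance to it. If $R=2r$, share these answers too. Node $u$ adds $d(u,y)$ to the answer of each $y\in N^r(u)$ and takes the best one. This is correct because a shortest path from $u$ to $c(u)$ has a node within distance $r$ of both ends, and that node lies in the cell of $c(u)$.

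Finally, apply Lemma \ref{lem:overlap} to the nodes of level $i$, with $S=S_i$ and $\beta=2^i$, and sum over $i$. The left side of \eqref{eq:centers} is at most $36R\nabla\cdot((L+1)\mu(V)+O(L^2w(V)))$, as required.
\end{proof}

\subsection{Doubling}\label{sec:doubling}

We alternate between two steps. \emph{Growing} doubles the radius and multiplies the size by at most $\lambda$. \emph{Regrouping} keeps the radius and resets the size, so that the losses do not accumulate.

\begin{lemma}[Regrouping]\label{lem:regroup}
Suppose that an $r$-cover of size $\sigma$ is stored, where $r\le\rho$ and all balls of radius $r$ have at most $K$ nodes. Then we can store a centered $r$-cover of size at most $\lambda\vol(V)$ in $O(1)$ deterministic rounds, using $O(L\sigma+\lambda\vol(V))$ global memory. For $r=1$ no initial cover is needed, and the bound holds with $\sigma=\vol(V)$.
\end{lemma}

\begin{proof}
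Apply Lemma \ref{lem:centers} with $R=r$, $H(u)=N^r(u)$ and $w=\vol$. The size bound is \eqref{eq:centers} with $t=r$ and $\mu=\vol$. After sharing the values of $c$, the home machine of $x$ knows the set $c(N^r(x))$. This is exactly the set of centers whose clusters contain $x$, and we send the adjacency list of $x$ to each of them. A new cluster $X_z$ lies in $N^{2r}(z)$, so it has at most $K^2$ nodes.

For $r=1$, let the home machine of $v$ hold the list of neighbors of $v$ and their volumes. This supports every operation used above.
\end{proof}

Growing has an additional difficulty. Even if the old and the new cover are both small, a node may have a high load in both. Telling each of its old clusters about each of its new ones could then be too expensive. We prevent this by using the old loads as weights when choosing the new centers.

\begin{lemma}[Growing]\label{lem:grow}
Suppose that a centered $r$-cover of size $\sigma$ is stored, where $2r\le\rho$ and all balls of radius $r$ have at most $K$ nodes. Then we can store a centered $2r$-cover of size at most $\lambda\sigma$ in $O(1)$ deterministic rounds, using $O(\lambda\sigma)$ global memory.
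\end{lemma}

\begin{proof}
Let $c$, $X_z$ and $\load$ refer to the given cover. Define
\[
w(y)=\load(y)+\vol(X_y),\qquad H(u)=N^r(u)\cup c(N^r(u)).
\]
Then $w(V)\le2\sigma$ and $H(u)\subseteq N^{2r}(u)$. Since $\load(y)\le K^2$ and $\vol(X_y)\le K^3$, we have $w(H(u))\le4K^4\le2^L$. Once each node $y$ shares $w(y)$, $c(y)$ and $w(c(y))$, the home machine of $u$ can list $H(u)$. Let $c'$ be the map given by Lemma \ref{lem:centers} for $R=2r$.

The ball $N^{2r}(u)$ is contained in the union of the clusters $X_{c(y)}$ with $y\in N^r(u)$. Therefore $\vol(N^{2r}(u))\le w(H(u))$. Clearly also $\load(N^r(u))\le w(H(u))$. So \eqref{eq:centers} applies both to $(t,\mu)=(2r,\vol)$ and to $(t,\mu)=(r,\load)$. In both cases $\mu(V)\le\sigma$. Exchanging the order of summation, we obtain
\begin{equation}\label{eq:two}
\sum_x\vol(x)\,\big|c'(N^{2r}(x))\big|\le\lambda\sigma,\qquad\sum_y\load(y)\,\big|c'(N^r(y))\big|\le\lambda\sigma.
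\end{equation}
We build the new cover as follows.
\begin{enumerate}
\item Share the values of $c'$. The home machine of each node $y$ computes the set $c'(N^r(y))$.
\item Share these sets. The home machine of each node $x$ computes their union over $y\in N^r(x)$, which is $c'(N^{2r}(x))$.
\item Send the adjacency list of $x$ to each center in $c'(N^{2r}(x))$.
\end{enumerate}
The second bound in \eqref{eq:two} pays for the sharing in Step 2. The first pays for the unions and for Step 3, and bounds the size of the new cover. Each set above has at most $K^2$ elements, and each new cluster has at most $K^4$ nodes, so local memory is respected.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
Let $\rho<2T$ be the least power of two that is at least $T$, and let $K=\max\{4,\lceil n^{2\varepsilon}\rceil\}$. All balls of radius $\rho$ have at most $K$ nodes. Regroup at radius 1, and then grow and regroup $\log\rho$ times. The size is at most $\lambda\vol(V)$ after each regrouping and at most $\lambda^2\vol(V)$ after each growing step. So the global memory is $O(L\lambda^2\vol(V))$.
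\end{proof}

\section{Linear Algorithm}\label{sec:linear}

We now turn to minor-free graphs. The algorithm has a contraction stage, an exponentiation stage, a thinning stage and a repair stage.

\begin{theorem}\label{thm:main}
There is a constant $\varepsilon=\varepsilon(\delta)>0$ with the following property. Let $G$ be minor-free, and let $T\ge2$ and $4\le B\le n^\varepsilon$ be integers. A deterministic algorithm with $O(n)$ global memory stores, in $O(\log T+\log\log B)$ rounds, clusters of volume $B^{O(1)}$ each and total volume $O(n)$. Each node $v$ is assigned a cluster that contains every ball $N^t(v)$ with $t\le T$ and $\vol(N^t(v))\le B$.
\end{theorem}

The proof occupies Sections \ref{sec:contract} to \ref{sec:repair}. Call a ball \emph{small} if it has radius at most $T$ and volume at most $B$. We may assume that $B$ exceeds a large constant. We may also assume $T\le B$, since a small ball does not change when its radius is capped at $B$.

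Nodes of volume above $B$ lie in no small ball, and deleting them leaves every small ball unchanged. We delete them and call the remaining graph $G$. From now on all degrees are below $B$.

Let $K=2^\kappa$ be the least power of two that is at least $B^{26}$, and let $\rho$ be the least power of two that is at least $(\kappa+1)T$. Define $L$ and $\lambda$ as in Section \ref{sec:centers}, with the constant $\nabla$ from (F1). Finally, set
\[
g=\lceil L\lambda^2\rceil=O(T^2\log^7B),\qquad s=4g^3B^2=O(B^8\log^{21}B).
\]
Both $\log g$ and $\log\rho$ are $O(\log T+\log\log B)$.

\subsection{Contraction Stage}\label{sec:contract}

Shrinking the input to make room for exponentiation is a familiar step \cite{GGJ20,LU21}. Those works remove nodes, which an arbitrary \local algorithm does not permit. We contract nodes instead.

\begin{lemma}\label{lem:contract}
In $O(\log g)$ deterministic rounds and with $O(n)$ global memory, we can set aside some components of $G$ with fewer than $g$ nodes each, and partition the other nodes into at most $2n/g$ connected parts with at most $s$ nodes each.
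\end{lemma}

\begin{proof}
Start with singleton parts. A part is \emph{light} if it has fewer than $g$ nodes, and \emph{heavy} otherwise. A light part is \emph{active} if it is adjacent to another light part.

In one phase, each active part points to an adjacent light part and tosses a coin. A part with tails that points to a part with heads merges into it. With pairwise independent coins, a quarter of the active parts merge in expectation, and Lemma \ref{lem:seed} achieves at least this. Heavy parts do not change, so an inactive part never becomes active. After $O(\log g)$ phases, at most $n/g$ active parts remain. There are also at most $n/g$ heavy parts, each with at most $g+gB\cdot g\le2g^2B$ nodes.

Now each inactive light part merges into an adjacent heavy part. If there is none, it is a whole component, and we set it aside. A heavy part ends with at most $2g^2B(1+Bg)\le s$ nodes.
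\end{proof}

Each component that was set aside becomes a cluster, and we remove it from $G$. Let $G'$ be the simple graph obtained by contracting the parts. It is a minor of $G$, so by (F1) its total volume is $O(n/g)$. Its nodes have volume at most $sB\le K$.

\subsection{Exponentiation Stage}

We run the algorithm of Section \ref{sec:near} on $G'$, with volumes measured in $G'$, and add a step that keeps the balls small.

\begin{enumerate}
\item Regroup at radius 1.
\item For $r=1,2,4,\dots,\rho/2$:
\begin{enumerate}
\item Grow the $r$-cover to a $2r$-cover.
\item In each cluster $X$, use (F2) to mark $O(|X|/\sqrt K)$ nodes whose removal splits the subgraph induced by $X$ into components of at most $K$ nodes. Delete every marked node from the graph and from all clusters.
\item Regroup at radius $2r$ in the remaining graph.
\end{enumerate}
\end{enumerate}

Let $Z'$ be the set of all deleted nodes, and let $Z\subseteq V(G)$ be the union of their parts.

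\begin{lemma}\label{lem:expo}
This stage takes $O(\log\rho)$ rounds and $O(n)$ global memory, and stores a $\rho$-cover of $G'-Z'$. All balls of radius $\rho$ in $G'-Z'$ have at most $K$ nodes, and $|Z|=O(n/B^4)$.
\end{lemma}

\begin{proof}
We maintain the following invariant at the start of iteration $r$. The current graph has a stored centered $r$-cover of size at most $\lambda\vol(V(G'))$, and its balls of radius $r$ have at most $K$ nodes. For $r=1$ this holds by Lemma \ref{lem:regroup} and the bound on node volumes.

By Lemma \ref{lem:grow}, Step 2a produces a cover of size $O(\lambda^2n/g)=O(n/L)$. Deletions only shrink balls. So after Step 2b, each ball of radius $2r$ is a connected set of unmarked nodes in its home cluster, and has at most $K$ nodes. Lemma \ref{lem:regroup} then restores the invariant. Each step takes $O(1)$ rounds and $O(L\lambda^2n/g)=O(n)$ memory.

Each iteration deletes $O(n/\sqrt K)$ parts. Since $s\log\rho=O(B^9)$ and $\sqrt K\ge B^{13}$, we get $|Z|=O(sn\log\rho/\sqrt K)=O(n/B^4)$.
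\end{proof}

\subsection{Thinning Stage}

We cannot yet expand the parts inside the clusters, since the loads are too high. We now trade radius for load. The rule below is a bounded-radius version of the exponential shifts of Miller, Peng and Xu \cite{MPX13}, expressed through min-wise hashing \cite{BCFM00,Ind01} so that it needs only a short seed.

\begin{lemma}\label{lem:thin}
Let $\omega$ be integer weights with $\vol(v)\le\omega(v)\le B$ for all $v\in V(G)$, and $\omega(V(G))=O(n)$. In $O(1)$ deterministic rounds and with $O(n)$ global memory, we can store a $T$-cover of $G-Z$ whose clusters $X$ have at most $Ks$ nodes and satisfy $\sum_X\omega(X)=O(n)$.
\end{lemma}

\begin{proof}
We work in $G'-Z'$, giving each node the total weight of its part. For a node $u$, consider the following set of pairs of a node and an integer:
\[
P(u)=\big\{(z,i):1\le i\le K\cdot2^{-\lceil d(u,z)/T\rceil}\big\}.
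\]
Only nodes $z$ within distance $\kappa T$ of $u$ occur. Let $f$ be a 5-wise independent hash function from pairs to $\{0,\dots,q-1\}$, where $q=n^{O(1)}$ is a power of two exceeding the number of possible pairs. Let $c(u)$ be the first coordinate of the pair in $P(u)$ with the smallest hash value, breaking ties lexicographically. We claim that every node $x$ satisfies
\begin{equation}\label{eq:thin}
\mathbb E\,\big|c(N^T(x))\big|=O(1).
\end{equation}

Define $P^+$ and $P^-$ like $P(x)$, with $2K$ and $K/2$ in place of $K$. Then $P^-\subseteq P(u)\subseteq P^+$ for all $u\in N^T(x)$. A node $z$ with $d(x,z)\le(\kappa-1)T$ has four times as many pairs in $P^+$ as in $P^-$. Any other node occurring in $P^+$ has at most two pairs there. It also lies in $N^\rho(x)$, so there are at most $K$ such nodes. Since $x$ itself has $K/2$ pairs in $P^-$,
\[
|P^+|\le4|P^-|+2K\le8|P^-|.
\]
Fix a pair $a\in P^+$, and let $b=|P^-\setminus\{a\}|\ge|P^-|/2$. If some $u\in N^T(x)$ selects $a$, then no pair of $P^-\setminus\{a\}$ has a smaller hash value. Given $f(a)=j$, the number of such pairs is a sum of 4-wise independent indicators with mean $\nu=bj/q$. Its fourth central moment is at most $\nu+3\nu^2$, so it is zero with probability at most $\min\{1,4/\nu^2\}$. Averaging over $j$, pair $a$ is selected by some $u\in N^T(x)$ with probability at most
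\[
\frac1q+\frac1b\int_0^\infty\min\{1,4/\nu^2\}\,d\nu\le\frac5b\le\frac{10}{|P^-|}.
\]
Summing over $a\in P^+$ proves \eqref{eq:thin}.

Since $\rho\ge(\kappa+1)T$, the home machine of $x$ can compute $c(N^T(x))$ from the seed of $f$. By Lemma \ref{lem:seed}, we find a seed with $\sum_x\omega(x)|c(N^T(x))|=O(n)$. The sets $N^T(c^{-1}(z))$ then form a $T$-cover of $G'-Z'$ of total weight $O(n)$. Each lies in $N^\rho(z)$ and so has at most $K$ nodes.

Replace each node of these sets by its part. Contraction does not increase distances, so the result is a $T$-cover of $G-Z$. As $\omega\ge\vol$, it can be stored in $O(n)$ words.
\end{proof}

Let $Z^+=N^1(Z)$, so that $|Z^+|\le B|Z|=O(n/B^3)$. We apply the lemma with $\omega(v)=B$ for $v\in Z^+$ and $\omega(v)=\vol(v)$ otherwise. This reserves room for one small ball at each copy of a node of $Z^+$.

\subsection{Repair Stage}\label{sec:repair}

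It remains to recover the small balls that meet $Z$. The nodes of $Z^+$ are so few that they can afford ordinary exponentiation among themselves. They use the cover to cross the long stretches of the graph that avoid $Z$.

For $y\in Z^+$, let $M_r(y)$ be the largest small ball of $G$ around $y$ with radius at most $r$. If $y\notin Z$, let $Y(y)$ be the largest small ball of $G-Z$ around $y$, which its home machine knows. If $y\in Z$, let $Y(y)=\emptyset$. Put $Q_r(y)=M_r(y)\cup Y(y)$. This set contains $y$ and has volume at most $2B$.

\begin{lemma}\label{lem:repair}
The balls $M_T(y)$ for all $y\in Z^+$ can be stored in $O(\log T)$ deterministic rounds with $O(n)$ global memory.
\end{lemma}

\begin{proof}
Each $y$ collects $M_1(y)$ directly. To double $r$, node $y$ collects, with adjacency lists, the sets $Q_r(a)$ for all $a\in Z^+\cap Q_r(y)$. It then collects the sets $Q_r(b)$ for all $b\in Z^+$ that occur in them. This takes $O(1)$ rounds and $O(B^3)$ words per node of $Z^+$.

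We show that $y$ obtains every node $x$ of every small ball $N^t(y)$ with $t\le2r$. Take a shortest path from $y$ to $x$. If $p$ precedes $p'$ on this path, then the ball of radius $d(p,p')$ around $p$ lies in $N^t(y)$, and so it is small.

Let $a$ be the last node of $Z^+$ on the path within distance $r$ of $y$. Then $a\in M_r(y)$, and we are done if $a=x$. Otherwise let $b$ be the next node of $Z^+$ on the path, or $b=x$ if there is none. If $a$ and $b$ are consecutive, then $b\in M_r(a)$. If they are not, each has a neighbor outside $Z^+$, so the whole segment from $a$ to $b$ avoids $Z$, and $b\in Y(a)$. In both cases $b\in Q_r(a)$. Finally, if $b\ne x$, then $b\in Z^+$ and $d(b,x)<r$, so $x\in M_r(b)$.

Node $y$ now extracts $M_{2r}(y)$ by breadth-first search. It stops before the first layer that contains a node it has not collected, or that would exceed volume $B$ or radius $\min\{2r,T\}$.
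\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
To each cluster $X$ from Lemma \ref{lem:thin}, add the balls $M_T(y)$ for all $y\in X\cap Z^+$. Its volume becomes at most $\omega(X)\le KsB$. Assign each node $z\in Z$ the cluster $M_T(z)$. The total volume is $O(n)$.

For correctness, consider a small ball $N^t(v)$ with $v\notin Z$, and let $X$ be the home of $v$ before the additions. Take a shortest path from $v$ to a node $x$ of this ball. If it avoids $Z$, then $x\in X$. Otherwise, let $y$ be the node just before its first node in $Z$, so that $y\in X\cap Z^+$. The ball of radius $d(y,x)$ around $y$ lies in $N^t(v)$ and is therefore small. Hence $x\in M_T(y)$.

By Lemmas \ref{lem:contract} to \ref{lem:repair}, the runtime is $O(\log g+\log\rho+\log T)=O(\log T+\log\log B)$, and the global memory is $O(n)$. Every virtual machine holds $B^{O(1)}$ words, with an absolute constant in the exponent. This is $O(n^\delta)$ when $\varepsilon$ is a small enough multiple of $\delta$.
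\end{proof}

\subsection{Simulating \local Algorithms}

Theorem \ref{thm:main} gives the following simulations, where $T\ge2$ and $\varepsilon$ is the constant from that theorem. Both also apply to randomized algorithms whose random bits fit in the input.

\begin{theorem}\label{thm:local}
Let $G$ be a minor-free graph in which all balls of radius $T$ have volume at most $n^\varepsilon$. Any deterministic $T$-round \local algorithm with $O(1)$ words of input and output per node and edge can be simulated on $G$ deterministically in $O(\log T+\log\log(\Delta+2))$ rounds with $O(n)$ global memory. For constant $\Delta$, the volume condition holds for all $T\le\varepsilon'\log n$ with some constant $\varepsilon'>0$, and the runtime is $O(\log T)$.
\end{theorem}

\begin{proof}
A ball of radius $T$ has volume at most $(\Delta+2)^{T+1}$. Apply Theorem \ref{thm:main} with $B=\min\{\lfloor n^\varepsilon\rfloor,(\Delta+2)^{T+1}\}$, which gives a $T$-cover of size $O(n)$, and share the inputs. The home machine of each node now holds everything on which its output depends.
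\end{proof}

\begin{theorem}\label{thm:state}
Let $G$ be a minor-free graph of constant degree. Any deterministic $T$-round \local algorithm in which each node keeps $O(1)$ words of state, including its input and output, can be simulated on $G$ deterministically in
\[
O\big(\min\{\log T,\log\log n\}+T/\log n\big)
\]
rounds with $O(n)$ global memory.
\end{theorem}

\begin{proof}
Store a $t$-cover of size $O(n)$ for $t=\min\{T,\lfloor\varepsilon'\log n\rfloor\}$, which takes $O(\log t)$ rounds as in the previous proof. After sharing the current states, each home machine can advance its nodes by up to $t$ rounds. We repeat this $\lceil T/t\rceil$ times with the same cover.
\end{proof}

\end{document}
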